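\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\mathbb{H}}
\newcommand{\sh}{\hat{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The Exact Convergence Rate of\\ Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative hard thresholding recovers an $s$-sparse signal by alternating a gradient step with a truncation to $\sh\ge s$ entries. For unit step-length and $\sh=s$, the best known global guarantee multiplies the error by $1.618\,\delta_{3s}$ at each iteration, where $\delta_{3s}$ is a restricted isometry constant. We show that the truncation cannot keep losing this factor $1.618$. Under the same hypothesis the relative error after $k$ iterations is at most $\delta_{2s}^k\exp(O(\sqrt{k\log 2s}))$, uniformly over all $s$-sparse signals. More generally, for every matrix, step-length and $\sh$ for which the algorithm converges uniformly, we determine its worst-case rate exactly. The guarantee extends to noisy measurements and to signals that are not sparse.

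We also show that overestimating the sparsity brings a provable gain in speed. Any rate slower than the optimal one holds with a prefactor polynomial in $\sh/(\sh-s+1)$, and a prefactor of this type is necessary. The optimal rate is therefore dimension-free when $\sh\ge1.01s$, but in general not when $\sh=s$.
\end{abstract}

\section{Introduction}
Compressive sensing seeks to recover a vector $\x\in\R^n$ with few significant entries from observations $\y=\Phi\x+\e$, where $\Phi\in\R^{m\times n}$ has few rows and $\e$ is noise. Linear programming does this when $\Phi$ has the restricted isometry property (RIP) \cite{CT}. Greedy methods such as CoSaMP \cite{NT} and iterative hard thresholding (IHT) \cite{BD} have similar guarantees and much cheaper iterations. Their cost is governed by the rate at which the error falls.

Pope \cite{Pope} studied IHT with a free step-length $\gamma$ and a free sparsity estimate $\sh$, under the name Modified Frame Reconstruction. His main theorem, like that of \cite{BD}, gives the decay $2^{-k}$ under conditions of the type $\gamma\delta_{3s}\le1/\sqrt{32}$. For $\gamma=1$ and $\sh=s$, the contraction factor behind these results is $\sqrt8\,\delta_{3s}$. Foucart lowered it to $2\delta_{3s}$ and to $\sqrt3\,\delta_{3s}$ \cite{F1,F2}, and Zhao and Luo lowered it to $\frac{1+\sqrt5}{2}\delta_{3s}$ \cite{ZL}. The golden ratio is the exact factor by which one hard thresholding can increase an error \cite{SL,ZL}, so that step of the analysis cannot be improved.

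We analyse the whole trajectory instead. Thresholding increases the error only by discarding entries of the signal. An entry has little effect while it is far below the current error, and it cannot be discarded once it is above that error. Each entry can therefore do only a limited amount of harm. Adding up this harm, we find that thresholding contributes nothing to the exponential rate. The rate is exactly the norm of $I-\gamma\Phi^\trans\Phi$ as a bilinear form on $\sh$-sparse vectors.

\subsection{Paper Overview}
Section \ref{sec:background} introduces the constants that we use. Section \ref{sec:alg} recalls the algorithm and proves the main theorem together with the exact rate. Section \ref{sec:lower} gives examples showing that the rate, the noise term and the form of the prefactor are sharp. Section \ref{sec:comparison} relates these results to earlier ones.

\subsection{Notation}
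A vector is $s$-sparse if it has at most $s$ non-zero entries, and $\x^s$ is a best $s$-sparse approximation to $\x$. An unmarked norm is the Euclidean norm or the operator norm. For an index set $\Gamma$, the vector $\x_\Gamma$ is $\x$ with its entries outside $\Gamma$ set to zero. The operator $\Ht_{\sh}$ keeps $\sh$ entries of largest magnitude and sets the rest to zero, with ties broken arbitrarily. Throughout, $1\le s\le\sh\le n$ and
\[
 d=\sh-s,\qquad t=\frac{s}{\sh},\qquad R=\frac{\sh}{d+1},\qquad
 \Lambda=\sum_{j=1}^{s}\frac1{d+j}.
\]
Note that $t\le\Lambda\le1+\log R$.

\section{Background}\label{sec:background}
The restricted isometry constant $\delta_q$ is the least $\delta\ge0$ such that $\bigl|\norm{\Phi\z}^2-\norm{\z}^2\bigr|\le\delta\norm{\z}^2$ for all $q$-sparse $\z$. Fix $\gamma>0$ and put $M=I-\gamma\Phi^\trans\Phi$. Define
\[
 \mu=\max\bigl\{|\ip{\bu}{M\bv}|:\ \bu,\bv\text{ are $\sh$-sparse unit vectors}\bigr\}.
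\]
Let $\nu$ be the same maximum over unit vectors with $\supp\bu\subseteq S\cup T$ and $\supp\bv\subseteq S\cup T'$, for some sets with $|S|\le s$ and $|T|,|T'|\le\sh$. Every $q\times q$ principal submatrix of $I-\Phi^\trans\Phi$ has norm at most $\delta_q$, so
\begin{equation}\label{eq:rip}
 \mu\le|1-\gamma|+\gamma\delta_{2\sh},\qquad
 \mu\le\nu\le|1-\gamma|+\gamma\delta_{s+2\sh}.
\end{equation}
We also set
\[
 \varphi=\frac{\sqrt t+\sqrt{t+4}}2,\qquad \rho=\varphi\nu .
\]
Here $\varphi$ is the expansion factor of Shen and Li \cite{SL}. It is the golden ratio when $\sh=s$, and it satisfies $\varphi^2=1+\varphi\sqrt t\ge1+t$. The number $\rho$ is the contraction factor that a one-step analysis gives.

To treat signals that are not sparse we use Proposition 3.5 of \cite{NT}: for every $\z\in\R^n$,
\begin{equation}\label{eq:NT}
 \norm{\Phi\z}\le\sqrt{1+\delta_s}\,\bigl(\norm{\z}+\norm{\z}_1/\sqrt s\bigr).
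\end{equation}

\section{Reconstruction Algorithm}\label{sec:alg}
\subsection{The Iteration}
We study Algorithm 1 of \cite{Pope} without modification. From an $\sh$-sparse vector $\x^{(0)}$, usually $\mathbf0$, it computes
\begin{equation}\label{eq:alg}
 \ba^{(k)}=\x^{(k-1)}+\gamma\Phi^\trans\bigl(\y-\Phi\x^{(k-1)}\bigr),\qquad
 \x^{(k)}=\Ht_{\sh}\bigl(\ba^{(k)}\bigr).
\end{equation}

\subsection{Analysis of Performance}
Theorem \ref{thm:main} is the recovery guarantee for general signals. Proposition \ref{prop:exact} shows that its rate is exact for every matrix.

\begin{thm}\label{thm:main}
Suppose that $\rho<1$. This holds in particular if $|1-\gamma|+\gamma\delta_{s+2\sh}<1/\varphi$. Fix $\lambda>1$ and put $A=\frac{\lambda}{(\lambda-1)(1-\rho)}$. Then for every $\x\in\R^n$, every $\y=\Phi\x+\e$ and every $k\ge0$, the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
 \norm{\x^{(k)}-\x^s}\le
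 \min\Bigl\{\rho^k,\ \mu^k\exp\bigl(28\sqrt{A\Lambda k}\bigr)\Bigr\}\norm{\x^{(0)}-\x^s}
 +\frac{\lambda\varphi}{1-\rho}\,\eta .
\end{equation}
Here $\eta=\gamma\max_{|\Gamma|\le s+\sh}\norm{(\Phi^\trans(\y-\Phi\x^s))_\Gamma}$, and
\begin{equation}\label{eq:eta}
 \eta\le\gamma\sqrt{1+\delta_{s+\sh}}
 \left[\norm{\e}+\sqrt{1+\delta_s}\left(\norm{\x-\x^s}+\frac{\norm{\x-\x^s}_1}{\sqrt s}\right)\right].
\end{equation}
\end{thm}

For fixed $\Phi,\gamma,s,\sh$, let $W_k$ be the supremum of $\norm{\x^{(k)}-\x}/\norm{\x^{(0)}-\x}$ over all $s$-sparse $\x$ with $\y=\Phi\x$, all $\sh$-sparse $\x^{(0)}\ne\x$ and all ways of breaking ties.

\begin{prop}\label{prop:exact}
Let $\Phi$ and $\gamma$ be arbitrary. If $W_k<1$ for some $k$, then $A=\sum_{l\ge0}W_l$ is finite and
\[
 \mu^k\le W_k\le\mu^k\exp\bigl(12\sqrt{A\Lambda k}\bigr)\qquad\text{for all }k\ge0 .
\]
In particular $W_k^{1/k}\to\mu$. If $\rho<1$, then the hypothesis holds and $A\le1/(1-\rho)$.
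\end{prop}

The hypothesis of Proposition \ref{prop:exact} is necessary for $W_k\to0$. So the algorithm either fails to converge uniformly, or does so at exactly the rate $\mu$.

We prove three lemmas, then the proposition, then the theorem. The first lemma extends the bound defining $\mu$ to vectors that are nearly $\sh$-sparse. It uses the familiar device of writing a vector as an average of sparse vectors, as in \cite{AFS,CZ}.

\begin{lem}\label{lem:average}
Let $|T|,|T'|\le\sh$, and suppose that $\norm{\bu_{T^c}}_1\le h\sqrt{\sh}\,\norm{\bu}$ and $\norm{\bv_{T'^c}}_1\le h'\sqrt{\sh}\,\norm{\bv}$. Then
\[
 |\ip{\bu}{M\bv}|\le\mu(1+h)(1+h')\norm{\bu}\norm{\bv}.
\]
Moreover $\nu\le(1+t)\mu$, and hence $\rho\le\varphi^3\mu$.
\end{lem}
\begin{proof}
Take $\bu$ and $\bv$ to be unit vectors. The vertices of the polytope $\{p\in[0,1]^n:\sum_ip_i\le\sh\}$ are indicator vectors. Each $p$ in it is therefore the vector of inclusion probabilities of a random set of at most $\sh$ indices. Suppose that $p$ is positive on $\supp\bu$. Put $z_i=u_i/p_i$ for $i\in\supp\bu$ in the random set, and $z_i=0$ otherwise. Then $\z$ is $\sh$-sparse, $\mathbb E\z=\bu$, and
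\[
 (\mathbb E\norm{\z})^2\le\sum_{i\in\supp\bu}u_i^2/p_i .
\]
Let $q_i=1$ on $T$ and $q_i=\min\{1,\sqrt{\sh}\,|u_i|\}$ off $T$. Then $\sum_iq_i\le(1+h)\sh$ and
\[
 \sum_{i\in\supp\bu}u_i^2/q_i\le1+\norm{\bu_{T^c}}_1/\sqrt{\sh}\le1+h.
\]
The choice $p=q/(1+h)$ thus gives $\mathbb E\norm{\z}\le1+h$. Construct $\z'$ from $\bv$ independently. Then $|\ip{\bu}{M\bv}|=|\mathbb E\ip{\z}{M\z'}|\le\mu\,\mathbb E\norm{\z}\,\mathbb E\norm{\z'}$, which is the first claim.

If $\bu$ is $(s+\sh)$-sparse, take instead $p_i=1/(1+t)$ on its support, which gives $\mathbb E\norm{\z}\le\sqrt{1+t}$. Doing the same for $\bv$ proves the second claim.
\end{proof}

For the next two lemmas let $\x$ be $s$-sparse, and fix $S\supseteq\supp\x$ with $|S|=s$. Let $T_k$ be the set of $\sh$ indices kept at step $k$, and let $T_0$ be any set of $\sh$ indices containing $\supp\x^{(0)}$. Put
\[
 \br^{(k)}=\x-\x^{(k)},\qquad E_k=\norm{\br^{(k)}},\qquad D_k=S\setminus T_k,\qquad
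 \tau_k=\min_{i\in T_k}|a^{(k)}_i|\quad(k\ge1).
\]
Thus $D_k$ holds the discarded entries of the signal, and $|T_k\setminus S|=d+|D_k|$. When $E_k>0$ we measure their effect by
\[
 g_k=\frac{\tau_k\norm{\x_{D_k}}_1}{E_k^2}\quad(k\ge1),\qquad
 h_k=\frac{\norm{\x_{D_k}}_1}{\sqrt{\sh}\,E_k}\quad(k\ge0).
\]
The error equals $\x$ on $D_k$, and it has magnitude at least $\tau_k$ on $T_k\setminus S$. Hence $2\tau_k\norm{\x_{D_k}}_1\le\tau_k^2|D_k|+\norm{\x_{D_k}}^2\le E_k^2$, and $\norm{\x_{D_k}}_1\le\sqrt s\,E_k$. That is,
\begin{equation}\label{eq:trivial}
 g_k\le\tfrac12,\qquad h_k\le\sqrt t\le\sqrt\Lambda .
\end{equation}

Part (i) of the next lemma is the known one-step estimate \cite{SL,ZL}, whose short proof we include.

\begin{lem}\label{lem:step}
Let $\y=\Phi\x+\e$, and let $\eta$ be as in Theorem \ref{thm:main}. For $k\ge1$:
\begin{enumerate}
\item[(i)] $E_k\le\rho E_{k-1}+\varphi\eta$;
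\item[(ii)] if $E_{k-1},E_k>0$, then $(1-g_k)E_k\le\mu(1+h_k)(1+h_{k-1})E_{k-1}+\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $T=T_k$, $D=D_k$ and $\w=\x-\ba^{(k)}=M\br^{(k-1)}-\gamma\Phi^\trans\e$. Then
\begin{equation}\label{eq:error}
 \br^{(k)}=\w_T+\x_D=\w_{S\cup T}+\ba^{(k)}_D .
\end{equation}

(i) We have $|D|\le t(d+|D|)=t|T\setminus S|$, and $|w_i|\ge\tau_k$ on $T\setminus S$. Therefore $\norm{\ba^{(k)}_D}\le\tau_k\sqrt{|D|}\le\sqrt t\,\norm{\w_{T\setminus S}}$, and
\[
 E_k^2\le\norm{\w_{T\cap S}}^2+\norm{\w_{T\setminus S}}^2+
 \bigl(\norm{\w_D}+\sqrt t\,\norm{\w_{T\setminus S}}\bigr)^2\le\varphi^2\norm{\w_{S\cup T}}^2 .
\]
The last inequality holds because $\left(\begin{smallmatrix}1&\sqrt t\\0&1\end{smallmatrix}\right)$ has norm $\varphi$. Finally $\norm{\w_{S\cup T}}\le\nu E_{k-1}+\eta$.

(ii) Take the inner product of \eqref{eq:error} with $\br^{(k)}$, which is supported on $S\cup T$. This gives
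\[
 E_k^2=\ip{\br^{(k)}}{\w}+\ip{\x_D}{\ba^{(k)}}
 \le\ip{\br^{(k)}}{M\br^{(k-1)}}+\eta E_k+g_kE_k^2 .
\]
Apply Lemma \ref{lem:average} with the sets $T_k$ and $T_{k-1}$, and divide by $E_k$.
\end{proof}

The main step is to show that the losses $g_k$ and $h_k$ are small on average. This uses nothing about $\Phi$, only that the errors decay.

\begin{lem}\label{lem:budget}
Suppose that $E_1,\dots,E_K>0$ and that
\begin{equation}\label{eq:decay}
 \sum_{l=1}^{k}\frac{E_k}{E_l}\le A,\qquad \sum_{l=k}^{K}\frac{E_l}{E_k}\le A\qquad(1\le k\le K).
\end{equation}
Then $\sum_{k=1}^Kh_k\le\sqrt{2A\Lambda K}$ and $\sum_{k=1}^Kg_k\le5.7\sqrt{A\Lambda K}$.
\end{lem}
\begin{proof}
Relabel so that $S=\{1,\dots,s\}$ and the magnitudes $\xi_j=|x_j|$ are non-decreasing on $S$. Put $\xi_0=0$ and $N_j=d+j$.

\emph{Step 1: the total effect of each entry.} Let $u_{jk}=\xi_j/E_k$ if $j\in D_k$ and $u_{jk}=0$ otherwise, and let $U_j=\sum_{k=1}^Ku_{jk}$. If $u_{jk}\neq0$, the first part of \eqref{eq:decay} gives $\sum_{l\le k}u_{jl}\le Au_{jk}$. Hence
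\[
 U_j^2\le2\sum_ku_{jk}\sum_{l\le k}u_{jl}\le2A\sum_ku_{jk}^2 .
\]
For each $k$ we have $\sum_ju_{jk}^2=\norm{\x_{D_k}}^2/E_k^2\le1$, so $\sum_jU_j^2\le2AK$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:charge}
 \sum_{j=1}^s\frac{U_j}{\sqrt{N_j}}\le\sqrt{2A\Lambda K}.
\end{equation}
Since $\sum_kh_k=\sum_jU_j/\sqrt{\sh}$ and $N_j\le\sh$, the first claim follows.

\emph{Step 2: the size of the threshold.} If $D_k=\emptyset$ then $g_k=0$, so consider a time $k$ with $D_k\ne\emptyset$. Let $p$ be the largest index in $\{0,\dots,s\}$ with $\xi_p\sqrt{N_p}\le E_k$. Then $N_p\ge N_*:=\max\{d,1\}$. Indeed, if $d=0$, then $\xi_1\le\norm{\x_{D_k}}\le E_k$ forces $p\ge1$.

At least $\sh-(s-p)=N_p$ indices $i\in T_k$ lie outside $\{p+1,\dots,s\}$. Each of them has $|r_i^{(k)}|\ge\tau_k-\xi_p$. Consequently
\[
 \tau_k\le\xi_p+E_k/\sqrt{N_p}\le2E_k/\sqrt{N_p}.
\]
Call $j\in S$ \emph{marked} if $N_j=2^lN_*$ for some integer $l\ge1$. Let $q=q(k)$ be the first marked index greater than $p$, or $s+1$ if there is none. The interval $(N_p,2N_p]$ contains a number $2^lN_*$ with $l\ge1$. So $N_j\le2N_p$ for $j\le\min\{q,s\}$, and
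\begin{equation}\label{eq:tau}
 \tau_k\le2\sqrt2\,E_k/\sqrt{N_j}\qquad(1\le j\le\min\{q,s\}).
\end{equation}

\emph{Step 3: summation.} Write $g_k=g_k'+g_k''$, where $g_k'$ comes from the indices $j\in D_k$ with $j<q(k)$ and $g_k''$ from those with $j\ge q(k)$. By \eqref{eq:tau}, $g_k'\le2\sqrt2\sum_ju_{jk}/\sqrt{N_j}$. Then \eqref{eq:charge} gives $\sum_kg_k'\le4\sqrt{A\Lambda K}$.

If $q=s+1$, then $g_k''=0$. Otherwise $E_k<\xi_q\sqrt{N_q}$, because $q>p$. Since $\xi_j\le\xi_j^2/\xi_q$ for $j\ge q$, we obtain
\[
 g_k''\le\frac{\tau_k}{\xi_q}\le\frac{2\sqrt2\,E_k}{\xi_q\sqrt{N_q}} .
\]
Fix a marked index $q$, and apply the second part of \eqref{eq:decay} at the first time $k$ with $q(k)=q$. It shows that the sum of $g_k''$ over all times with $q(k)=q$ is at most $2\sqrt2A$.

The intervals $(N_q/2,N_q]$ for marked $q$ are disjoint and lie in $(d,\sh]$. The integers in each contribute at least $1/2$ to $\Lambda$, so there are at most $2\Lambda$ marked indices. Together with \eqref{eq:trivial} this gives
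\[
 \sum_kg_k''\le\min\bigl\{4\sqrt2A\Lambda,\ K/2\bigr\}\le\bigl(2\sqrt2A\Lambda K\bigr)^{1/2}\le1.7\sqrt{A\Lambda K},
\]
which proves the second claim.
\end{proof}

We use the lemma in the following form. By convexity, $(1-g)^{-1}\le4^g$ for $0\le g\le\frac12$. Also $h_0\le\sqrt{A\Lambda K}$ by \eqref{eq:trivial}, since $A,K\ge1$. So if $E_0,\dots,E_K>0$ and \eqref{eq:decay} holds, then
\begin{equation}\label{eq:products}
 \prod_{k=1}^K\frac1{1-g_k}\le\exp\bigl(8\sqrt{A\Lambda K}\bigr),\qquad
 \prod_{k=1}^K(1+h_k)(1+h_{k-1})\le\exp\bigl(4\sqrt{A\Lambda K}\bigr).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Every iterate is an admissible starting point, so $W_{k+l}\le W_kW_l$. We have $W_0=1$, and $W_1\le\rho$ by Lemma \ref{lem:step}(i). This proves the statements about $A$.

For the upper bound, consider a run with $K\ge1$ and $E_K>0$. All earlier errors are then positive, by Lemma \ref{lem:step}(i). The inequalities $E_l\le W_{l-k}E_k$ for $k\le l$ imply \eqref{eq:decay}. Multiply the inequalities of Lemma \ref{lem:step}(ii), with $\eta=0$, and apply \eqref{eq:products}.

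For the lower bound we may assume that $\mu>0$. Take $\x=\mathbf0$, so that $\x^{(k)}=\Ht_{\sh}(M\x^{(k-1)})$. Up to normalisation this is the truncated power method \cite{YZ}. Observe that $\norm{\Ht_{\sh}(\z)}$ is the maximum of $\ip{\bu}{\z}$ over $\sh$-sparse unit vectors $\bu$. We can therefore choose $\x^{(0)}$ with $E_0=1$ and $E_1=\mu$. As $M$ is symmetric,
\[
 E_k^2=\ip{\x^{(k)}}{M\x^{(k-1)}}=\ip{M\x^{(k)}}{\x^{(k-1)}}\le E_{k+1}E_{k-1}.
\]
The ratios $E_{k+1}/E_k$ are thus non-decreasing, and $E_k\ge\mu^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\y-\Phi\x^s=\e+\Phi(\x-\x^s)$. Any $s+\sh$ columns of $\Phi$ form a matrix of norm at most $\sqrt{1+\delta_{s+\sh}}$, so \eqref{eq:eta} follows from \eqref{eq:NT}. Replacing $\x$ by $\x^s$ and $\e$ by $\y-\Phi\x^s$, we may assume that $\x$ is $s$-sparse.

Put $E_*=\varphi\eta/(1-\rho)$. Lemma \ref{lem:step}(i) gives
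\[
 E_l-E_*\le\rho^{l-k}(E_k-E_*)\qquad(k\le l).
\]
We prove \eqref{eq:main} at a time $K\ge1$, and may assume that $E_K>\lambda E_*$. The last display then shows that $E_k>\lambda E_*$ for all $k\le K$. Hence
\[
 (1-1/\lambda)E_l\le E_l-E_*\le\rho^{l-k}E_k\qquad(k\le l\le K),
\]
and \eqref{eq:decay} holds with the stated value of $A$.

Define
\[
 c_k=\min\bigl\{\rho,\ \mu(1+h_k)(1+h_{k-1})(1-g_k)^{-3}\bigr\}.
\]
We claim that $E_k\le c_kE_{k-1}+\varphi\eta$. If $c_k=\rho$, this is Lemma \ref{lem:step}(i). Otherwise $\mu(1-g_k)^{-3}<\rho\le\varphi^3\mu$ by Lemma \ref{lem:average}. Then $(1-g_k)^{-1}<\varphi$, and the claim follows from Lemma \ref{lem:step}(ii).

Since $c_k\le\rho$, iterating the claim gives $E_K\le c_1\cdots c_KE_0+E_*$. The product is at most $\rho^K$. By \eqref{eq:products} it is also at most $\mu^K\exp((3\cdot8+4)\sqrt{A\Lambda K})$.
\end{proof}

\subsection{Convergence}
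The subexponential factor can be exchanged for a prefactor that does not depend on $k$.

\begin{cor}\label{cor:prefactor}
Under the hypotheses of Theorem \ref{thm:main}, for every $\varepsilon>0$,
\[
 \norm{\x^{(k)}-\x^s}\le(3R)^{196A/\log(1+\varepsilon)}\bigl((1+\varepsilon)\mu\bigr)^k\norm{\x^{(0)}-\x^s}
 +\frac{\lambda\varphi}{1-\rho}\,\eta .
\]
\end{cor}
\begin{proof}
Use $28\sqrt{A\Lambda k}\le k\log(1+\varepsilon)+196A\Lambda/\log(1+\varepsilon)$ and $\exp(\Lambda)\le3R$.
\end{proof}

If $\sh=s$, then $R=s$ and the prefactor is polynomial in $s$. If $\sh\ge(1+c)s$, then $R\le1+1/c$, and the prefactor is bounded independently of $s$, $m$, $n$ and the signal.

\section{Lower Bounds}\label{sec:lower}
\subsection{Rate and Noise}
Proposition \ref{prop:exact} shows that $\mu$ cannot be lowered for any matrix if all starting points are allowed. The RIP form of the rate, $|1-\gamma|+\gamma\delta_{2\sh}$, is attained even from $\x^{(0)}=\mathbf0$. Take $\Phi=\sqrt{1\pm\delta}\,I$, whose restricted isometry constants all equal $\delta$. Then $\x-\x^{(k)}=(1-\gamma\mp\gamma\delta)^k\x$ for every $s$-sparse $\x$.

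The factor $\varphi/(1-\rho)$ in front of $\eta$ cannot be lowered in general either. Let $s=\sh=\gamma=1$, $M=\delta\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\Phi=(I-M)^{1/2}$, with $\rho=\varphi\delta<1$. Take $\x=(\varphi^2,0)$ and $\Phi^\trans\e=(\rho-1)(1,\varphi)$. The gradient step sends $\z=(0,-\varphi)$ to $(\varphi,-\varphi)$, so $\z$ is a fixed point when ties favour the second index. Its error is exactly $\varphi\eta/(1-\rho)$.

\subsection{The Prefactor}
We now show that the power of $R$ in Corollary \ref{cor:prefactor} is needed, even from the zero start and with the RIP of every order.

\begin{thm}\label{thm:lower}
Let $1\le s\le\sh$, $\gamma=1$ and $0<\delta\le10^{-7}$. There are a matrix $\Phi$ whose restricted isometry constants are all at most $\delta$, a non-zero $s$-sparse vector $\x$, and a time $k$ with the following property. For $\y=\Phi\x$ and $\x^{(0)}=\mathbf0$, however ties are broken,
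\[
 \norm{\x^{(k)}-\x}\ge\tfrac13R^{1/300}(1.001\,\delta)^k\norm{\x}.
\]
\end{thm}

In the construction, the error passes back and forth between two blocks of coordinates. Nine times it is amplified by the loss of part of the signal. It then causes a loss in a new pair of blocks, and the process repeats on fewer coordinates.

\begin{proof}
If $R<39$, take $\Phi=I$ and $k=0$. Otherwise put $Q=10^6$, let $J\ge0$ be the largest integer with $39Q^J\le R$, and let $b_j=(d+1)Q^{J-j}$ for $0\le j\le J$. Then $39b_0\le\sh<39Qb_0$.

\emph{The matrix.} The coordinates are divided into blocks $X_j,Y_j$, $0\le j\le J$, with
\[
 |Y_j|=20b_j,\qquad |X_0|=\sh-19b_0,\qquad |X_{j+1}|=10b_j-19b_{j+1}.
\]
In particular $|X_j|\ge20b_j$. Write $Z_j=X_j\cup Y_j$. In $Y_j$ choose disjoint sets $G_{j,0},\dots,G_{j,8}$ of size $b_j$. Let $P_j$ be the union of $X_0,\dots,X_j$ and of all $G_{i,l}$ with $i<j$. By induction,
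\begin{equation}\label{eq:count}
 |P_j|=\sh-19b_j .
\end{equation}
Let $\bu_j$ and $\bv_j$ be the indicator vectors of $X_j$ and $Y_j$, scaled to unit length. Set
\[
 M=\delta\sum_{j=0}^J\bigl(\bu_j\bv_j^\trans+\bv_j\bu_j^\trans\bigr),\qquad \Phi=(I-M)^{1/2}.
\]
As $\norm{M}=\delta$, all restricted isometry constants of $\Phi$ are at most $\delta$.

\emph{The signal.} Put $\beta=0.99$, $\kappa=1+\beta/20$ and $\theta=\beta\kappa^9\sqrt{(10-19/Q)/20}$, so that $1.08<\theta<1.09$. Define
\[
 \sigma_k=\theta^{\lfloor k/19\rfloor}\delta^k,\qquad
 \omega_k=\frac{\theta^j\delta^k}{\sqrt{20b_j}}=\frac{\delta\sigma_{k-1}}{\sqrt{20b_j}}
 \quad\text{for }19j<k\le19(j+1).
\]
Then $\sigma_{k+1}\le\sigma_k/2$ and $\omega_{k+1}\le1090\,\delta\,\omega_k$.

On $X_j$ let $\x$ equal $\sigma_{19j}\bu_j$, and say that this block has \emph{deadline} $19j$. On $G_{j,l}$ let every entry of $\x$ equal $(1+\beta)\kappa^l\omega_{19j+2l+1}$, and give this block the deadline $19j+2l+1$. Elsewhere let $\x$ vanish. By \eqref{eq:count}, $\x$ has $\sh-10b_J\le s$ non-zero entries. The definition of $\theta$ makes its entries on $X_{j+1}$ equal to $\beta\kappa^9\omega_{19(j+1)}$.

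The deadlines are distinct, and $\x$ has norm at most $\sigma_k$ on the block with deadline $k$. So $\x$ has norm at most $2\sigma_k$ on the union of the blocks with deadline at least $k$. In particular $\norm{\x}\le2$. Entries with deadline $k\ge1$ lie in $[\omega_k,3\omega_k]$, and entries on $X_0$ are at least $\sh^{-1/2}\ge\omega_1/(1400\delta)$. For $1\le k\le19J$ it follows that
\begin{equation}\label{eq:scales}
 x_i\ge7000\,\omega_k\ \text{ if $i$ has deadline $<k$},\qquad
 x_i\le0.001\,\omega_k\ \text{ if $i$ has deadline $>k$}.
\end{equation}

\emph{The trajectory.} We prove the following by induction on $k=1,\dots,19J$.
\begin{enumerate}
\item[(A)] Every index with deadline less than $k$ belongs to $T_k$.
\item[(B)] If $k=19j+2l+1$ with $0\le l\le8$, then $T_k=P_j\cup(Y_j\setminus G_{j,l})$.
\item[(C)] If $k=19(j+1)$, then $T_k\cap X_{j+1}=\emptyset$.
\end{enumerate}
Let $19j<k\le19(j+1)$, and put $\w=M\br^{(k-1)}$, so that $\ba^{(k)}=\x-\w$. By \eqref{eq:error} and (A) at earlier times, $E_p\le\delta E_{p-1}+2\sigma_p$ for $1\le p<k$. Also $E_0\le2\sigma_0$. Therefore
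\[
 E_{k-1}\le2\delta^{k-1}\sum_{p<k}\theta^{\lfloor p/19\rfloor}
 \le\frac{38\,\theta}{\theta-1}\,\sigma_{k-1}\le600\,\sigma_{k-1}.
\]
The vector $\w$ is constant on each $X_i$ and on each $Y_i$, and these sets have at least $20b_i$ elements. So its entries have magnitude at most $600\,\omega_k$ on $Z_j$, and at most $0.6\,\omega_k$ on $Z_i$ for $i<j$.

For $i>j$ we use that $M$ acts separately on each $Z_i$. By \eqref{eq:error}, the error on $Z_i$ never has norm greater than $\norm{\x_{Z_i}}/(1-\delta)\le4\sigma_{19i}$. The entries of $\w$ there have magnitude at most $4\omega_{19i+1}\le0.001\,\omega_k$.

By \eqref{eq:scales}, the entries of $\ba^{(k)}$ with deadline less than $k$ have magnitude at least $6400\,\omega_k$. There are at most $\sh$ of them, and all other entries have magnitude at most $603\,\omega_k$. This proves (A).

Now let $k=19j+2l+1$ with $0\le l\le9$. We claim that $\w$ equals $\zeta=\kappa^l\omega_k$ on $Y_j$. For $l=0$ this holds because $\br^{(19j)}=\x$ on $X_j$, by (C) or because $\x^{(0)}=\mathbf0$. For $l\ge1$, the same claim and (B) at time $k-2$ show that the mean of $\br^{(k-2)}$ over $Y_j$ is
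\[
 \frac{19+(1+\beta)}{20}\,\kappa^{l-1}\omega_{k-2}=\kappa^l\omega_{k-2}.
\]
By (A) we have $X_j\subseteq T_{k-1}$. The value of $\w$ on $Y_j$ is therefore $\delta^2$ times this mean, which is $\zeta$.

Suppose that $l\le8$. The set $P_j\cup(Y_j\setminus G_{j,l})$ has exactly $\sh$ elements by \eqref{eq:count}, and on it the entries of $\ba^{(k)}$ have magnitude at least $0.999\,\zeta$. The magnitude is $0.99\,\zeta$ on $G_{j,l}$. It is at most $0.6\,\zeta$ on the remaining indices of the blocks $Z_i$ with $i<j$, and at most $0.002\,\zeta$ on $Z_i$ for $i>j$. This proves (B).

Suppose that $l=9$. The set $P_j\cup Y_j$ has more than $\sh$ elements, and the magnitude on it is at least $\zeta$. On $X_{j+1}$ the magnitude is at most $0.991\,\zeta$. This proves (C).

\emph{The error.} At time $k=19J$ the iterate vanishes on $X_J$, so $E_k\ge\sigma_k\ge\frac12\theta^J\delta^k\norm{\x}$. We have $\theta/1.001^{19}>1.05>Q^{1/300}$ and $Q^J>R/(39Q)$. Hence
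\[
 \frac{E_k}{(1.001\,\delta)^k\norm{\x}}\ge\frac12\left(\frac{R}{39Q}\right)^{1/300}\ge\frac13R^{1/300}.\qedhere
\]
\end{proof}

The matrix above is square. Its direct sum with a wide matrix gives an under-determined example, because the new coordinates of $\ba^{(k)}$ stay zero. The restricted isometry constants of a direct sum are the larger of those of its two parts.

Fix $\delta\le10^{-7}$ and $\gamma=1$. Let $C(s,\sh)$ be the least constant for which the noiseless iteration from $\mathbf0$ satisfies $\norm{\x^{(k)}-\x}\le C(s,\sh)(1.001\,\delta)^k\norm{\x}$ for all $k$, all $s$-sparse $\x$ and all matrices with $\delta_{s+2\sh}\le\delta$. Corollary \ref{cor:prefactor} and Theorem \ref{thm:lower} give
\[
 \tfrac13R^{1/300}\le C(s,\sh)\le(3R)^{C_0}
\]
with $C_0$ an absolute constant. So $C(s,\sh)$ stays bounded as $s\to\infty$ if and only if $\sh/s$ is eventually bounded away from $1$.

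\section{Comparison to Previous Results}\label{sec:comparison}
The main theorem of \cite{Pope} takes $\sh=s$. It asserts the decay $2^{-k}$, with noise coefficient $4\gamma\sqrt{1+\delta_{2s}}$, under any of three conditions (a), (b), (c). Condition (b), and condition (a) with $\gamma\le1$, imply that $\gamma\le1$ and that $1-\gamma+\gamma\delta_{2s}$ and $\gamma\delta_{3s}$ are both at most $1/\sqrt{32}$. By \eqref{eq:rip} we then have $\mu\le1/\sqrt{32}$ and $\rho<0.573$. Theorem \ref{thm:main} with $\lambda=1.05$ gives an exponential rate of at most $0.177$ in place of $1/2$, and a smaller noise coefficient.

The rest of that statement needs correcting, which is why we do not recover it. Condition (a) admits $\Phi=I$ with $\gamma=3$, and condition (c) admits $\Phi=\sqrt{3/2}\,I$ with $\gamma=7/4$. The iteration diverges in both cases. The tail $\x-\x^{2s}$ used there must also be replaced by $\x-\x^s$. For $s=\gamma=1$, two unit columns with inner product $0.1$, and $\x=(2,1)$, the iterates stop at $(2.1,0)\ne\x^s$ although $\x=\x^{2s}$.

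The closest global result is that of Zhao and Luo \cite{ZL}. For $\gamma=1$ and $\sh=s$ they obtain the rate $\varphi\delta_{3s}$ when $\delta_{3s}<1/\varphi\approx0.618$. The same constant appears with $\delta_{3s+1}$ in \cite{WZPCX}, and the recent analysis \cite{MZ} reduces to the same rate for IHT. In terms of $\delta_{2s}$ the corresponding factor is $\sqrt3\,\varphi\,\delta_{2s}$ \cite{SZZM,Xie}. Under the hypothesis of \cite{ZL}, our rate is $\mu\le\delta_{2s}$. This is smaller than theirs by a factor of at least $\varphi$ for every matrix, and it cannot be lowered further. The gain can be larger. For unit columns whose pairwise inner products all equal $c>0$, and $n\ge3s$, we have $\mu=sc$ while $\varphi\delta_{3s}=\varphi(3s-1)c$.

The benchmark rate $1/2$ was obtained for $\delta_{3s}$ up to $0.177$ in \cite{BD,Pope}, up to $0.22$ in \cite{SL} and up to $0.309$ in \cite{ZL}. With the prefactor of Corollary \ref{cor:prefactor} it holds whenever $\delta_{3s}<1/2$, and Section \ref{sec:lower} shows that it can fail when $\delta_{3s}>1/2$. We do not enlarge the known range of $\delta_{3s}$ in which the algorithm converges. Our constants are not optimised, and the new term in \eqref{eq:main} is smaller than $\rho^k$ only when $k>784A\Lambda/\log^2(\rho/\mu)$.

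Sharp local rates are known; see Vu and Raich \cite{VR}. They apply once the support has been identified, in a neighbourhood that shrinks with the smallest non-zero entry of $\x$. They give no bound uniform in the signal, since entries at many scales can postpone that moment for arbitrarily long. Our bounds hold from the first iteration. The observation that large entries are eventually kept for good is also used to count the iterations of pursuit algorithms \cite{NT,BFH}. Lemma \ref{lem:budget} uses it for another purpose, to bound the accumulated expansion of the thresholding operator.

Finally, taking $\sh$ much larger than $s$ is known to permit ill-conditioned matrices \cite{JTK,LB} and to bring $\varphi$ close to $1$ \cite{SL}. Pope \cite{Pope} observed in simulations that a moderate excess already raises the success rate. Our results identify an effect on speed: any fixed proportional excess removes $\varphi$ from the dimension-free rate altogether.

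\section{Conclusion}
Whenever iterative hard thresholding converges uniformly, its worst-case rate is exactly $\mu$, which is at most $|1-\gamma|+\gamma\delta_{2\sh}$. The expansion caused by thresholding survives only in a subexponential factor. At any slower rate this factor becomes a power of $\sh/(\sh-s+1)$, and such a power cannot be avoided in general. We have not determined the optimal dependence of the subexponential factor on $k$, nor the exact dimension-free rate when $\sh=s$. For $\gamma=1$ and $\delta_{3s}\le\delta\le10^{-7}$, that rate lies between $1.001\,\delta$ and $\varphi\delta$.

\begin{thebibliography}{99}
\bibitem{AFS} A.~Argyriou, R.~Foygel and N.~Srebro. Sparse prediction with the $k$-support norm. \emph{NIPS}, 2012.
\bibitem{BD} T.~Blumensath and M.~E.~Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27 (2009), 265--274.
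\bibitem{BFH} J.-L.~Bouchot, S.~Foucart and P.~Hitczenko. Hard thresholding pursuit algorithms: number of iterations. \emph{Appl. Comput. Harmon. Anal.} 41 (2016).
\bibitem{CZ} T.~T.~Cai and A.~Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inf. Theory} 60 (2014).
\bibitem{CT} E.~J.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inf. Theory} 51 (2005), 4203--4215.
\bibitem{F1} S.~Foucart. Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants. In \emph{Approximation Theory XIII: San Antonio 2010}, Springer, 2012.
\bibitem{F2} S.~Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.} 49 (2011), 2543--2563.
\bibitem{JTK} P.~Jain, A.~Tewari and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NIPS}, 2014.
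\bibitem{LB} H.~Liu and R.~F.~Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference} 9 (2020).
\bibitem{MZ} N.~Meng and Y.-B.~Zhao. Scaled-gradient hard thresholding algorithms for sparse signal recovery. arXiv:2610.41302.
\bibitem{NT} D.~Needell and J.~A.~Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.} 26 (2009), 301--321.
\bibitem{Pope} G.~Pope. Modified frame reconstruction algorithm for compressive sensing. arXiv:0906.1079.
\bibitem{SL} J.~Shen and P.~Li. A tight bound of hard thresholding. \emph{J. Mach. Learn. Res.} 18 (2018), 1--42.
\bibitem{SZZM} Z.-F.~Sun, J.-C.~Zhou, Y.-B.~Zhao and N.~Meng. Heavy-ball-based hard thresholding algorithms for sparse signal recovery. arXiv:2204.09300.
\bibitem{VR} T.~Vu and R.~Raich. On asymptotic linear convergence of projected gradient descent for constrained least squares. arXiv:2112.11760.
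\bibitem{WZPCX} Y.~Wang, J.~Zeng, Z.~Peng, X.~Chang and Z.~Xu. Linear convergence of adaptively iterative thresholding algorithms for compressed sensing. arXiv:1408.6890.
\bibitem{Xie} L.-J.~Xie. Improved RIC bounds in terms of $\delta_{2s}$ for hard thresholding-based algorithms. \emph{IEEE Signal Process. Lett.}, 2023.
\bibitem{YZ} X.-T.~Yuan and T.~Zhang. Truncated power method for sparse eigenvalue problems. \emph{J. Mach. Learn. Res.} 14 (2013).
\bibitem{ZL} Y.-B.~Zhao and Z.-Q.~Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. \emph{Sci. China Math.} 66 (2023), 1123--1140.
\end{thebibliography}

\end{document}
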